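# How Much Can Data Order Help Muon? Tight Worst-Case Rates at Constant Stepsize and Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon is often run for several passes over a fixed data pool, and recent upper bounds suggest that random reshuffling (RR) speeds it up. We determine what the choice of data order can achieve in the worst case. We consider $N$ smooth, lower-bounded, possibly nonconvex losses of a matrix whose smaller side is $r$, with $5\le r\le N$. Muon runs for $K\le N^4/r$ passes with exact polar factors and arbitrarily tuned constant stepsize and momentum. The error is the average nuclear gradient norm along the run.

If $N\ge64$ and the matrix has at least $27N$ entries, every order that visits each component once per pass has worst-case error $\Omega(K^{-1/2}+(r/N)^{1/6}K^{-1/3})$, even if it is chosen with full knowledge of the losses. This matches the known RR upper bound in $K$, $N$ and $r$. Among all samplers that do not depend on the losses, the optimal error has order $\min\{(r/(NK))^{1/4},(r/N)^{1/6}K^{-1/3}\}$. Thus RR is optimal beyond $N/r$ passes. Before that point, sampling with replacement is optimal, and under the size conditions above every shuffle loses a factor $\Omega((N/(rK))^{1/4})$.

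## 1 Introduction

Muon steps along the polar factor of a momentum matrix (Jordan et al., 2024). When data are reused, one must also choose the order in which the $N$ components of the objective are visited. The standard options are independent uniform sampling (IID) and random reshuffling. Others include a single shuffle, shuffles of a replicated list, and orders computed from past gradients (Lu et al., 2022).

Anonymous (2026) showed that $K$ epochs of Muon under RR reach error $O(K^{-1/2}+(r/N)^{1/6}K^{-1/3})$ when the components are smooth and bounded below. The IID guarantee at the same budget is $O((r/(NK))^{1/4})$ (Kim & Oh, 2026). The RR bound is the smaller one only after about $N/r$ epochs.

Upper bounds cannot tell us whether this threshold is real. For SGD on smooth convex problems, a similar threshold turned out to be an artifact of the analysis (Liu, 2026). Nor can they tell us whether other hyperparameters or a better order would do more.

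*Which data order is best for Muon, and what rate does it give?*

We answer this question up to universal constants for exact polar updates with constant parameters, when $5\le r\le N$ and $K\le N^4/r$. Existing lower-bound methods meet two obstacles.

**First obstacle: defeating every order with one finite sum.** The losses must be fixed before the permutations. To exploit the fact that a visited component will not return during the epoch, the losses must infer from the iterate which components were visited. They must do so within a fixed smoothness budget, for every momentum.

**Second obstacle: slowing the method with noise that cancels.** One pass reveals the exact gradient, so an information-theoretic argument cannot prove an error above order $K^{-1/2}$. A larger lower bound has to come from Muon's own dynamics. It cannot rely on a biased mean direction either, since a well-chosen order might remove the bias.

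**Contributions.** All results concern the setting just described.

- **The tight rate under shuffling.** For $N\ge64$ and at least $27N$ matrix entries, Theorem 1 matches both terms of the RR upper bound, including its rank factor, for every sequence of permutations.
- **The optimal sampler.** Theorem 2 covers every distribution on index sequences that is fixed before the losses. None improves on the better of IID and RR.
- **Failure of shuffling where IID succeeds.** Under the same size conditions as Theorem 1, Theorem 3 gives an error floor proportional to the distance travelled per epoch. For $K^3\le N/r$, parameters that are optimal under IID can leave constant error under every shuffle. The theorem also gives a floor when the momentum memory is much shorter than an epoch.

## 2 Related Work

**Upper bounds under reshuffling.** The $\epsilon^{-3}$ complexity of reshuffled SGD (Mishchenko et al., 2020) extends to momentum (Qiu et al., 2024) and to Muon (Anonymous, 2026; Huang et al., 2026). We use the assumptions, algorithm and inner-iterate error measure of Anonymous (2026). That paper proves no matching lower bound and does not claim that its momentum condition is necessary.

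**Lower bounds for shuffling.** Lower bounds for shuffled SGD concern convex or Polyak–Łojasiewicz objectives (Safran & Shamir, 2020; Cha et al., 2023). Some results of Cha et al. cover arbitrary permutations. Losses that make the iterate record the sample appear in nonsmooth stochastic convex optimization (Koren et al., 2022; Vansover-Hager et al., 2025), and we borrow that idea. Muon's scale invariance lets us implement it at negligible cost in smoothness.

**Lower bounds for Muon.** Hübler et al. (2026) and Zhang & Lin (2026) prove rank-dependent bounds for general unbiased oracles, following Arjevani et al. (2023). The closest algorithm-specific result is by Tao et al. (2026). They prove an $\epsilon^{-4}$ bound for constant-parameter Muon with a conditionally unbiased oracle, using a rotating gradient that cancels in the buffer. Our pulses serve a related purpose. These results do not treat shuffled finite sums. As in Drori & Shamir (2020) and Tao et al., our instances depend on the hyperparameters.

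**Bias from short memory.** Rare large gradients are a known cause of failure for adaptive and sign methods (Reddi et al., 2018; Karimireddy et al., 2019), and Do et al. (2026) prove nonconvergence of fixed-momentum Muon. Lemma 4 is a quantitative form of this mechanism for general orders.

**Table 1: Rates after $T=KN$ queries.** The factor $\sqrt{LH}$ and universal constants are omitted. Section 4 gives the parameter ranges.

| Result | Order | Bound | Error |
|---|---|---|---|
| Anonymous (2026) | RR | upper | $K^{-1/2}+(r/N)^{1/6}K^{-1/3}$ |
| Kim & Oh (2026); Proposition 1 | IID | upper | $(r/T)^{1/4}$ |
| **Theorem 1** | **every shuffle** | **lower** | $K^{-1/2}+(r/N)^{1/6}K^{-1/3}$ |
| **Theorem 2** | **every oblivious sampler** | **lower** | $\min\{(r/T)^{1/4},(r/N)^{1/6}K^{-1/3}\}$ |

## 3 Preliminaries

**Notation.** Let $[N]=\{1,\dots,N\}$ and $r=\min\{m,p\}$. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. If $M=U\Sigma V^\top$ is a compact singular value decomposition, then $\mathrm{Polar}(M)=UV^\top$, and $\mathrm{Polar}(0)=0$. The letters $c,C$ denote positive universal constants that may change from line to line.

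### 3.1 Problem setting

The objective is $f=N^{-1}\sum_{i=1}^Nf_i$, with differentiable $f_i:\mathbb R^{m\times p}\to\mathbb R$. The error of a run of $T$ steps is
$$\mathcal G_T=\frac1T\sum_{t=1}^T\|\nabla f(W_{t-1})\|_* .$$
This is the expected gradient norm at a uniformly chosen pre-update iterate.

### 3.2 Muon under a general data order

Given indices $i_1,\dots,i_T$, a stepsize $\eta>0$ and momentum $\beta\in[0,1)$, Muon starts from $W_0=M_0=0$ and computes
$$M_t=\beta M_{t-1}+\nabla f_{i_t}(W_{t-1}),\qquad W_t=W_{t-1}-\eta\,\mathrm{Polar}(M_t).\tag{1}$$

**Definition 1 (Data orders).** A sequence of length $T=KN$ is *shuffled* if each of its $K$ consecutive blocks of length $N$ is a permutation of $[N]$. An *oblivious sampler* is any distribution on $[N]^T$ fixed before the losses are chosen.

IID, RR, shuffle-once and replicated-list shuffling are oblivious. Gradient-based permutation rules are not oblivious, but they produce shuffled sequences.

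## 4 Main Theoretical Results

**Assumption 1 (Smoothness).** For all $i,W,V$, we have $\|\nabla f_i(W)-\nabla f_i(V)\|_*\le L\|W-V\|_{\rm op}$.

**Assumption 2 (Initial gap).** Each $f_i^*=\inf f_i$ is finite, and $f(0)-N^{-1}\sum_if_i^*\le H$.

Let $\mathcal C(L,H)$ be the class of finite sums satisfying both assumptions, with $L,H>0$. By Theorem 1 of Anonymous (2026), there are $\eta,\beta$ depending only on $(K,N,r,L,H)$ for which RR gives
$$\mathbb E\,\mathcal G_{KN}\le200\sqrt{LH}\left(K^{-1/2}+(r/N)^{1/6}K^{-1/3}\right)\tag{2}$$
throughout this class.

### 4.1 Lower bounds for Muon under every data order

**Theorem 1 (Shuffling).** *Let $5\le r\le N$, $N\ge64$, $mp\ge27N$ and $1\le K\le N^4/r$. For every $\eta>0$ and $\beta\in[0,1)$, there is an instance in $\mathcal C(L,H)$ on which every shuffled sequence gives*
$$\mathcal G_{KN}\ge c\sqrt{LH}\left(K^{-1/2}+(r/N)^{1/6}K^{-1/3}\right).$$

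**Theorem 2 (Oblivious samplers).** *Let $5\le r\le N$ and $1\le T\le N^5/r$. For every oblivious sampler, $\eta>0$ and $\beta\in[0,1)$, there is an instance in $\mathcal C(L,H)$ with*
$$\mathbb E\,\mathcal G_T\ge c\sqrt{LH}\,\min\left\{1,\ (r/T)^{1/4},\ (rN)^{1/6}T^{-1/3}\right\}.$$

**Discussion of Theorems 1 and 2.** Both theorems allow square matrices and any tuning of $(\eta,\beta)$ to $(T,N,r,L,H)$. In Theorem 1 the order is chosen after the instance, so no rule for computing permutations improves on Eq. (2).

For $T=KN$ with $K\ge N/r$, Eq. (2) also matches Theorem 2. For $K\le N/r$, Theorem 2 is matched by the known IID rate (Kim & Oh, 2026; Shulgin et al., 2026). Appendix F verifies that rate on our class in the following form.

**Proposition 1 (IID upper bound).** *Let $T\ge r$, $1-\beta=(rT)^{-1/2}$ and $\eta=\sqrt{H/L}\,r^{-1/4}T^{-3/4}$. Under IID sampling, $\mathbb E\,\mathcal G_T\le22\sqrt{LH}\,(r/T)^{1/4}$ on $\mathcal C(L,H)$.*

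The next bounds do not decay with the number of epochs.

**Theorem 3 (Error floors).** *Let $5\le r\le N$, $K\ge1$, $\eta>0$ and $\beta\in[0,1)$.*

*(a) If $N\ge64$ and $mp\ge27N$, there is an instance in $\mathcal C(L,H)$ on which, for every shuffled sequence, at least half of the pre-update iterates of each epoch satisfy*
$$\|\nabla f(W)\|_*\ge c\min\{L\eta N,\sqrt{LH}\}.$$

*(b) If $N(1-\beta)\ge200$, there is an instance in $\mathcal C(L,H)$ on which every shuffled sequence gives*
$$\mathcal G_{KN}\ge c\sqrt{LH\min\{1,r(1-\beta)\}}.$$

**Discussion of Theorem 3.** The parameters of Proposition 1 give $L\eta N=\sqrt{LH}\,(N/(rK^3))^{1/4}$. So when $K^3\le N/r$, part (a) provides one instance and one pair $(\eta,\beta)$ for which IID has error $O(\sqrt{LH}(r/T)^{1/4})$ and every shuffle has error $\Omega(\sqrt{LH})$.

Part (b) concerns the condition $N(1-\beta)\le1$ used for Eq. (2). Up to a constant, that condition is necessary for worst-case error below $c\sqrt{rLH/N}$.

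### 4.2 Proof sketch of Theorem 1

**Roadmap.** Steps 1 and 2 resolve the first obstacle and give the term $K^{-1/2}$. Steps 3 and 4 resolve the second and give the other term. Take $L=H=1$.

**Step 1, steer a block of the iterate.** The polar factor ignores the scale of the gradients in a diagonal block. An arbitrarily small addition to the losses can therefore move that block at full speed, along a path that is any chosen function of the past indices (Lemma 2).

**Step 2, hide the gradient in visited components.** After an initial part of the epoch, the block travels to a codeword for the set just visited. Near that codeword, only the visited components have a gradient in a further coordinate $w$. Muon never queries this gradient, whose size is of order $\min\{\eta N,1\}$. A long slope gives error of order $1/(1+\eta NK)$. The larger of the two is $\Omega(K^{-1/2})$.

**Step 3, mask a signal with shared noise.** Give two diagonal entries the same noise buffer $Z$ and opposite signals $\pm P$. Their difference moves in proportion to $\mathrm{sgn}(Z+P)-\mathrm{sgn}(Z-P)$, which vanishes unless $|Z|\le|P|$. One exceptional component makes $Z$ a sawtooth that crosses this window quickly, whatever the order. With about $r/2$ such pairs, the total noise level is $s\asymp\sqrt{r/N}$.

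**Step 4, keep the signal from accumulating.** A noiseless entry moves by $\eta$ per step and serves as a clock. Smoothness allows the losses to switch a gradient of size $\epsilon$ every $\epsilon/\eta$ steps, so the total signal in the buffer stays below order $\epsilon^2/\eta$. The masked direction then advances by only $O(\epsilon^2/s)$ per epoch, and the stepsize cancels from this estimate. Each epoch uses $O(\epsilon^3/s)$ of the initial gap, so error $\epsilon$ can persist for order $s/\epsilon^3$ epochs. Short memory and large steps are treated separately.

### 4.3 Query budgets

Let $\bar\epsilon=\epsilon/\sqrt{LH}$, and suppose $5\le r\le N$ and $\sqrt r\,N^{-3/2}\le\bar\epsilon\le c$. Inverting the bounds gives the smallest budgets that guarantee $\mathbb E\,\mathcal G_T\le\epsilon$ for Eq. (1):
$$T_{\text{best shuffle}}=\Theta\left(N\bar\epsilon^{-2}+\sqrt{rN}\,\bar\epsilon^{-3}\right),\qquad T_{\text{best oblivious}}=\Theta\left(\min\{r\bar\epsilon^{-4},\sqrt{rN}\,\bar\epsilon^{-3}\}\right).$$
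The first statement also needs $N\ge64$ and $mp\ge27N$. The lower limit on $\bar\epsilon$ keeps both budgets within the horizons covered by the theorems.

## 5 Conclusion

In the stated ranges, the known RR rate for constant-parameter Muon is tight in the number of epochs, the number of components and the rank. The threshold of $N/r$ epochs is a property of the algorithm. Beyond it, no shuffle or oblivious sampler improves on RR in the worst case. Well below it, visiting every component once per pass is polynomially worse than sampling with replacement. Appendix G states the limits of these conclusions.

## Appendix Overview

The lower bounds use no result from the cited papers.

| Part of the argument | Statements |
|---|---|
| Normalization and noiseless instances | Lemma 1 |
| Steering and the stepsize floor | Lemmas 2–3, Theorem 3(a) |
| Short memory and large steps | Lemmas 4–6 |
| Masked descent | Lemma 7, Proposition 2 |
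| Main theorems and the IID rate | Appendices E–F |

## A Notation and Setup

By transposing, assume $m=r\le p$. Put $\delta=1-\beta$.

**Normalization.** Call an instance *admissible* if it lies in $\mathcal C(C,C)$ for a universal $C$. Dividing all components by $C$ leaves the iterates unchanged and gives an instance in $\mathcal C(1,1)$.

Replacing $f_i$ by $Hf_i(\sqrt{L/H}\,\cdot)$ maps $\mathcal C(1,1)$ onto $\mathcal C(L,H)$. It multiplies corresponding stepsizes by $\sqrt{H/L}$ and errors by $\sqrt{LH}$. It therefore suffices to take $L=H=1$ and construct admissible instances. A sum of boundedly many admissible instances is admissible.

**Blocks.** Our losses depend only on blocks of $W$ that occupy disjoint rows and disjoint columns. The polar map then acts separately on each block of the buffer, and the nuclear norm of a gradient is the sum over its blocks. On a scalar block, Polar is $\mathrm{sgn}$, with $\mathrm{sgn}(0)=0$.

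**Smoothness.** Suppose a linear map $\Lambda$ satisfies $\|\Lambda W\|_2\le\kappa\|W\|_{\rm op}$. By duality, $\|\Lambda^*x\|_*\le\kappa\|x\|_2$. So if $F$ has an $L'$-Lipschitz Euclidean gradient, then $F\circ\Lambda$ satisfies Assumption 1 with constant $\kappa^2L'$.

**Lemma 1 (Noiseless instances).** *For all $\eta,\beta,T$, there are admissible instances with identical components such that (i) $\mathcal G_T\ge c/(1+\eta T)$, and (ii) $\mathcal G_T\ge\min\{\eta,1\}$, respectively.*

*Proof.* Both instances depend on one entry $x$.

(i) Let $x_*=1+\eta T$ and $f(x)=x_*^{-1}\sqrt{1+(x-x_*)^2}$. Its smoothness constant and gap are at most one. All iterates satisfy $x\le x_*-1$, where $|f'|\ge1/(\sqrt2\,x_*)$.

(ii) Let $A=\min\{\eta,1\}$. Fix a smooth $\omega$ supported in $[-1/2,1/2]$ with $\omega'(0)=1$, and set
$$f(x)=-A^2\omega(x/A)-A^2\omega((\eta-x)/A).$$
This is admissible, with $f'(0)=-A$ and $f'(\eta)=A$. By induction, $M_t=(-1)^t\mu_t$, where $\mu_0=0$ and $\mu_t=A-\beta\mu_{t-1}\in(0,A]$. Thus the iterates alternate between $0$ and $\eta$. □

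## B Steering a Block of the Iterate

Consider a block $Y\in\mathbb R^{m'\times p'}$ with $m'\le p'$ and $p'\ge2$. Let $\mathcal V=\{O:OO^\top=I_{m'}\}$. A *history* is an index sequence $\nu$ of length at most $T$. A *strategy* assigns a direction $O_\nu\in\mathcal V$ to each nonempty history. Its nominal path is defined by $\bar Y_\emptyset=0$ and $\bar Y_{\nu i}=\bar Y_\nu+\eta O_{\nu i}$.

**Lemma 2 (Steering).** *For every strategy, there are admissible losses $k_1(Y),\dots,k_N(Y)$ such that Muon's iterate $Y_\nu$ after any history $\nu$ satisfies $\|Y_\nu-\bar Y_\nu\|_F\le\eta/4$.*

*Proof.* Process the finitely many histories in order of length. For each, choose $O'_{\nu i}\in\mathcal V$ within Frobenius distance $1/(4T)$ of $O_{\nu i}$, and put $Y_{\nu i}=Y_\nu+\eta O'_{\nu i}$, starting from $Y_\emptyset=0$. Since $\mathcal V$ has no isolated points, we can make all the points $Y_\nu$ distinct. They are within $\eta/4$ of the nominal path.

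Set $M_\emptyset=0$ and $M_\nu=-O'_\nu$ otherwise. Using bumps with disjoint supports, choose smooth compactly supported $k_i$ with
$$\nabla k_i(Y_\nu)=M_{\nu i}-\beta M_\nu$$
for all histories of length below $T$. By induction, the buffer after $\nu$ is $M_\nu$ and the iterate is $Y_\nu$. Finally, multiply all $k_i$ by one sufficiently small positive number. This makes them admissible and changes no iterate. □

The same path is followed if we add terms whose $Y$-gradient vanishes at every query.

## C The Stepsize Floor

**Lemma 3 (Codewords).** *If $m'p'\ge17N$, there are matrices $U_S\in\mathcal V$, indexed by $S\subseteq[N]$, with $\langle U_S,U_{S'}\rangle_F\le m'/2$ whenever $S\ne S'$.*

*Proof.* Let $G$ be a standard Gaussian $m'\times p'$ matrix and $U=\mathrm{Polar}(G)$. By orthogonal invariance, $U$ is independent of $GG^\top$, and $\mathbb E[G\mid U]=\kappa U$ with $\kappa=\mathbb E\|G\|_*/m'$. We have
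$$\mathbb E\|G\|_F^2=m'p',\qquad\mathbb E\,\mathrm{tr}\,(GG^\top)^2=m'p'(m'+p'+1)\le3m'p'^2.$$
Hölder's inequality for the singular values gives $(m'p')^3\le(m'\kappa)^2\cdot3m'p'^2$, so $\kappa^2\ge p'/3$.

For fixed $V\in\mathcal V$, Jensen's inequality gives $\mathbb Ee^{u\kappa\langle U,V\rangle_F}\le e^{u^2m'/2}$. Taking $u=\kappa/2$ yields
$$\Pr(\langle U,V\rangle_F>m'/2)\le e^{-m'p'/24}<2^{-N}.$$
A union bound lets us select the $2^N$ matrices one at a time. □

*Proof of Theorem 3(a).* Let $Y$ be the leading block of size $m'\times p'=(m-1)\times(p-1)$, and let $w=W_{mp}$. Then $m'p'\ge\frac{16}{25}mp\ge17N$. Write $|Y|=\|Y\|_F/\sqrt{m'}\le\|Y\|_{\rm op}$. The codewords have $|U_S|=1$ and pairwise distance at least one in this norm. Put
$$n=\lfloor N/8\rfloor\ge8,\qquad\rho=\eta n,\qquad A=\min\{\rho,1\}.$$

**The strategy.** In each epoch, let $S$ be the set of its first $n$ indices. The strategy idles for $n$ steps, moves along $U_S$ for $n$ steps, idles for $N-3n$ steps, and moves along $-U_S$ for $n$ steps. The idle steps of the whole run alternate between $U_\emptyset$ and $-U_\emptyset$.

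Take $k_i$ from Lemma 2. Within an epoch, the steered path has the form
$$Y=uU_S+e,\qquad0\le u\le\rho,\qquad|e|\le2\eta\le\rho/4.$$

**The losses.** Fix a smooth $\phi$ equal to one on $[0,1/4]$ and zero on $[1/2,\infty)$. Define
$$\xi_i(Y)=\sum_{S'\ni i}\phi\big(|Y-\rho U_{S'}|/\rho\big),\qquad f_i(W)=k_i(Y)+A^2\xi_i(Y)\sin(w/A).$$
The supports of the bumps have disjoint interiors. As a function of $(Y/\sqrt{m'},w)$, the second term is bounded by $CA^2$ and has Hessian norm at most $C(A^2/\rho^2+A/\rho+1)\le C$. The instance is therefore admissible.

**The run.** For $S'\ne S$,
$$|uU_S-\rho U_{S'}|^2\ge u^2-u\rho+\rho^2\ge3\rho^2/4 .$$
Since $\sqrt3/2-1/4>1/2$, the bump of $S'$ vanishes along the path. At the first $n$ queries, $u=0$ and all bumps vanish. At later queries in the epoch, the index $i$ is outside $S$. Hence $\xi_i(Y)=0$ whenever $f_i$ is queried.

By induction, every queried gradient equals $\nabla k_i$, the entry $w$ stays zero, and $Y$ follows the steered path.

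After $2n,\dots,N-n$ steps of the epoch we have $u=\rho$, so $\xi_i(Y)=\mathbf 1\{i\in S\}$. There are at least $N/2$ such iterates, and at each of them
$$\|\nabla f\|_*\ge|\partial_wf|=An/N\ge c\min\{\eta N,1\}.\qquad\square$$

## D Masking Descent with Noise

### D.1 The base losses

Fix an integer $1\le R\le(r-3)/2$ and disjoint nonempty sets $J_1,\dots,J_R\subseteq[N]$, each of size $qN$. Define
$$s=\sqrt{Rq}\le1,\qquad a=1/s,\qquad\gamma=s/R=aq.$$
A deterministic or random index sequence is *balanced* if its expected number of visits to $\bigcup_jJ_j$ is at most $RqT$. Every shuffled sequence is balanced.

Denote the first $2R$ diagonal entries by $x_j^+,x_j^-$, and put
$$v_j=\frac{x_j^++x_j^-}2,\qquad w=\frac1{2R}\sum_j(x_j^+-x_j^-).$$
Each of these linear forms is bounded by $\|W\|_{\rm op}$ and changes by at most $\eta$ per step.

Fix a smooth $\chi$ with $\chi(x)=x$ on $[-1,1]$, $0\le\chi'\le1$, and $\chi'=0$ outside $[-2,2]$. The base losses are
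$$b_i=\sum_{j=1}^R\left[\frac{v_j^2}{2R}+\big(q-\mathbf 1\{i\in J_j\}\big)a^2\chi(v_j/a)\right].$$
Their smoothness constant is at most $1+(Rq+1)\|\chi''\|_\infty$, and their gap is at most $2Rqa^2\|\chi\|_\infty=2\|\chi\|_\infty$. So they are admissible. Their average is $\sum_jv_j^2/(2R)$, whose gradient has nuclear norm $R^{-1}\sum_j|v_j|$.

Along any trajectory, write $o_{j,t}=\mathbf 1\{i_t\in J_j\}$ and
$$h_{j,t}=\partial_{v_j}b_{i_t}(W_{t-1}),\qquad Z_{j,t}=\beta Z_{j,t-1}+h_{j,t},\qquad Z_{j,0}=0.$$
Then
$$h_{j,t}=\frac{s+v_{j,t-1}}R-a\,o_{j,t}\quad\text{if }|v_{j,t-1}|\le a.\tag{3}$$
If $|v_{j,t-1}|>a\ge s$, then $h_{j,t}\ge-|v_{j,t-1}|/R-a\,o_{j,t}$. In all cases, therefore,
$$h_{j,t}\ge\frac{s-2|v_{j,t-1}|}R-a\,o_{j,t}.\tag{4}$$
On the base losses alone, both entries of pair $j$ have buffer $Z_{j,t}/2$. Hence $v_{j,t}=v_{j,t-1}-\eta\,\mathrm{sgn}(Z_{j,t})$.

### D.2 Short memory and large steps

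**Lemma 4 (Short memory).** *Suppose $\delta\ge200q$, $qT\ge1/2$ and $\eta T\ge10$. On the base losses, every balanced sequence gives $\mathbb E\,\mathcal G_T\ge s/400$.*

*Proof.* Fix a pair and suppress $j$. Let $O=\sum_to_t$, and let $Q$ count the steps with $Z_t\le0$. Put $D=\lceil6/\delta\rceil\le7/\delta$, so that $\beta^D\le e^{-6}<1/400$.

At most $D(1+O)$ steps have $t<D$ or have a visit to $J_j$ among steps $t-D+1,\dots,t$. At any other step with $Z_t\le0$, unroll $Z_t$, apply Eq. (4) and multiply by $\delta R/s$. This gives
$$\frac12\le1-\beta^t\le\frac{2\delta}s\sum_{u\le t}\beta^{t-u}|v_{u-1}|+\frac\delta q\sum_{u\le t-D}\beta^{t-u}o_u .$$
Summing over these steps yields
$$Q\le D(1+O)+\frac4s\sum_{u=1}^T|v_{u-1}|+\frac O{200q}.$$

Now average over pairs and take expectations, writing $\bar Q$ for the result on the left. The mean of $O$ is at most $qT$, and $D(1+qT)\le3DqT\le0.105\,T$. Thus
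$$\bar Q\le0.11\,T+4T\,\mathbb E\,\mathcal G_T/s.$$

On the other hand, $-v_t\ge\eta(t-2Q)$. Averaging over $t=0,\dots,T-1$ and over pairs, and using $T\ge100$, gives
$$\mathbb E\,\mathcal G_T\ge\eta(T/4-2\bar Q)\ge\eta T\,\big(0.03-8\,\mathbb E\,\mathcal G_T/s\big).$$
If $\mathbb E\,\mathcal G_T<s/400$, the right side exceeds $0.1$, which contradicts $s\le1$. □

**Lemma 5 (The buffer crosses zero quickly).** *Suppose $\delta\le200q$, and let $n_0=\lceil1/(400q)\rceil$. Let $I$ consist of at most $n_0$ consecutive steps with $|v_{j,t-1}|\le s/2$. For every index sequence and every $x\ge0$, at most $1+8x$ steps $t\in I$ satisfy $|Z_{j,t}|\le x\gamma$.*

*Proof.* If $x>1/(8q)$, then $1+8x\ge n_0$. So assume $x\gamma\le a/8$, and suppress $j$. By Eq. (3), $h_t+a\,o_t\in[\gamma/2,3\gamma/2]$ on $I$.

Let $t_0$ be the first step in question, and let $t>t_0$ lie in $I$. Then $t-t_0<1/(400q)$, so $\beta^{t-t_0}\ge1/2$. If $J_j$ is visited in $(t_0,t]$, then
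$$Z_t\le\frac a8+\frac{3a}{800}-\frac a2<-x\gamma.$$
Otherwise $Z_t\ge-x\gamma+(t-t_0)\gamma/4$, which exceeds $x\gamma$ once $t-t_0>8x$. □

**Lemma 6 (Large steps).** *Suppose $\delta\le200q$, $qT\ge1/2$, $0<\epsilon\le s$ and $\eta\ge q\epsilon$. There is an admissible instance on which every index sequence gives $\mathcal G_T\ge c\epsilon$.*

*Proof.* Let $k=\lfloor\min\{1/(400q),s/(4\eta)\}\rfloor\le T$. If $k<200$, then $q>1/80000$ or $\eta>s/800$. In either case $\eta\ge c\epsilon$, and Lemma 1(ii) applies.

Otherwise $\eta k\ge\epsilon/800$, and we use the base losses. Fix a pair and an interval of $k$ steps. We claim that its pre-update values satisfy $\sum|v_{t-1}|\ge c\eta k^2$.

If one of these values exceeds $s/2$ in magnitude, all have magnitude at least $s/4\ge\eta k$, and the claim follows. If none does, Lemma 5 shows that at most 13 steps have $|Z_t|\le3\gamma/2$. Removing them leaves at most 14 intervals. Since $Z_{t-1}<0$ implies $Z_t\le3\gamma/2$, the sign within each can change only from positive to negative.

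There is thus a run of constant nonzero sign with length $l\ge(k-13)/28\ge k/30$. Along it, $v_{t-1}$ is an arithmetic progression with spacing $\eta$. Its absolute values sum to at least $\eta\lfloor l^2/4\rfloor$, which proves the claim.

Disjoint intervals of length $k$ cover at least half of the $T$ steps. Hence $\mathcal G_T\ge c\eta k\ge c\epsilon$. □

### D.3 Long memory and small steps

**Lemma 7 (Masked descent).** *Suppose*
$$\delta\le200q,\qquad qs\le\epsilon\le s,\qquad\eta\le q\epsilon,\qquad\eta T\ge10,\qquad q\epsilon^3T\le s.$$
*There is an admissible instance on which every index sequence gives $\mathcal G_T\ge\epsilon/20$.*

*Proof.* Put $n=\lceil\epsilon/\eta\rceil$ and $\ell=\eta n$. The hypotheses give
$$\epsilon\le\ell\le2\epsilon,\qquad qn\ge1,\qquad\epsilon n/s\ge1,\qquad T\ge5n.\tag{5}$$
Divide the run into cycles of $5n$ steps, the last possibly incomplete. We first describe an ideal run and then construct losses that realize it.

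**1. A pulse that leaves nothing in the buffer.** Fix a smooth 5-periodic $\psi:\mathbb R\to[0,1]$ equal to zero on $[0,2]$ and one on $[3,4]$. Define
$$B=\frac{\epsilon n}{1+\delta n},\qquad g(z)=B\left[\psi\Big(\frac{z+\eta}\ell\Big)-\beta\,\psi\Big(\frac z\ell\Big)\right],\qquad g_t=g(\eta(t-1)).$$
Since $|\psi^{(k)}(u+1/n)-\beta\psi^{(k)}(u)|\le C(1/n+\delta)$ for $k=0,1,2$,
$$\|g^{(k)}\|_\infty\le C\epsilon\ell^{-k}\qquad(k=0,1,2).\tag{6}$$
Also $g_t=B[\psi(t/n)-\beta\psi((t-1)/n)]$. Thus $g_t=0$ during the first $2n$ steps of a cycle. A momentum buffer fed with $g_t$ equals $B\psi(t/n)$, and so returns to zero at the end of each cycle.

Over a complete cycle, this buffer reaches $B$, so $\sum|g_t|\ge B$. Moreover, $\sum g_t=\delta B\sum\psi(t/n)\ge\delta Bn$. Averaging these two bounds gives
$$\sum_{\text{cycle}}|g_t|\ge\epsilon n/2.\tag{7}$$

**2. The ideal run.** At the start of each cycle, choose $\theta\in\{-1,0,1\}$ as follows. If $R^{-1}\sum_j|v_j|\ge6\ell$, set $\theta=0$. Otherwise set $\theta=1$ when $w\ge0$ and $\theta=-1$ when $w<0$.

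During the cycle, let $x_j^\pm$ follow Muon with gradients $\frac12(h_{j,t}\pm\theta g_t/R)$. Their buffers are
$$\tfrac12(Z_{j,t}\pm P_t/R),\qquad P_t=\theta B\psi(t/n).$$
Each $\theta$ is a function of the indices drawn before its cycle. The entry updates give
$$w_t-w_{t-1}=-\frac\eta{2R}\sum_j\big[\mathrm{sgn}(Z_{j,t}+P_t/R)-\mathrm{sgn}(Z_{j,t}-P_t/R)\big].\tag{8}$$
Each bracket is zero or has the sign of $\theta$. It vanishes if $P_t=0$ or $|Z_{j,t}|>B/R$.

**3. The displacement in one cycle.** We claim that, for a universal $C_1$, the variable $w$ moves by at most
$$d=\min\{3\ell,\ C_1qn\epsilon^2/s\}$$
in each cycle. Only the last $3n$ steps of a cycle with $\theta\ne0$ contribute, which gives the bound $3\ell$. If $5\ell>s/4$, then $3\ell\le60\ell^2/s$, and Eq. (5) gives the second bound. So assume $5\ell\le s/4$ and $\theta\ne0$.

At the start of the cycle, the fraction of pairs with $|v_j|>s/4$ is at most $24\ell/s$. Their total contribution to the displacement is at most $72\ell^2/s\le Cqn\epsilon^2/s$.

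Every other pair has $|v_j|\le s/2$ throughout the cycle. Split the $3n$ steps into at most $3n/n_0+1\le1201qn$ intervals of length at most $n_0$. Apply Lemma 5 with $x=B/s\le\epsilon n/s$, for which $x\gamma=B/R$. By Eq. (5), the pair's bracket is nonzero at most $9\epsilon n/s$ times per interval. These pairs together contribute at most $C\eta qn\cdot\epsilon n/s\le Cqn\epsilon^2/s$. This proves the claim.

In a cycle with $\theta\ne0$, the quantity $\theta w$ starts nonnegative and decreases monotonically by at most $d$. Since $w_0=0$, induction over cycles gives
$$|w_t|\le d\quad\text{for all }t.\tag{9}$$

**4. Losses that realize the ideal run.** Let the clock $z$ be diagonal entry $2R+1$. Let $y=(y_1,y_2)$ be the block in row $2R+2$ and columns $2R+2,2R+3$.

Use the following strategy for $y$. During the first $2n$ steps of each cycle, move $y_1$ to $\theta\ell$ using directions $(\pm1,0)$. Use direction $(0,1)$ at all remaining steps. Take $k_i(y)$ from Lemma 2.

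Fix a smooth compactly supported $\zeta$ that equals $k$ on $[k-1/4,k+1/4]$ for each $k\in\{-1,0,1\}$. Put $\mu=2d\|g'\|_\infty>0$ and $z_*=1+\eta T$, and define
$$F=\zeta(y_1/\ell)\,g(z)\,3\ell\,\chi\Big(\frac w{3\ell}\Big),\qquad\Gamma=\mu\sqrt{1+(z-z_*)^2},\qquad f_i=b_i+k_i+F+\Gamma.$$

By Eqs. (5) and (6), $F$ and its second derivatives in $(y_1,z,w)$ are bounded by a universal constant. The smoothness constant of $\Gamma$ is at most $\mu\le Cd\le C$. Its gap is at most
$$\mu z_*\le Cd(1+\eta T)\le C\ell+Cq\ell\epsilon^2T/s\le C.$$
The instance is therefore admissible.

We check by induction on $t$ that the actual run is the ideal one, with $z_t=\eta t$ and with $y$ on its steered path.

- At each query, either $g_t=0$ or $|y_1-\theta\ell|\le\eta/4\le\ell/4$. In both cases $\nabla_yF=0$, so the steering is undisturbed.
- In both cases, Eq. (9) and $d\le3\ell$ give $\partial_wF=\theta g_t$. The pairs therefore receive their ideal gradients.
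- Since $z\le z_*-1$, we have $\partial_z(F+\Gamma)\le d\|g'\|_\infty-\mu/\sqrt2<0$, where we take $|\zeta|\le1$. The clock's buffer stays negative, and $z$ increases by $\eta$.

**5. The gradient stays large.** The full gradient in $x_j^\pm$ is $(v_j\pm\theta g_t)/(2R)$. Hence
$$\|\nabla f(W_{t-1})\|_*\ge\frac1R\sum_j\max\{|v_{j,t-1}|,|\theta g_t|\}.$$
In a cycle with $\theta=0$, this is at least $6\ell-5\ell\ge\epsilon$ at every step. In any other complete cycle, its average is at least $\epsilon/10$ by Eq. (7). Complete cycles cover at least half of the run. □

**Proposition 2.** *Suppose $1/2\le qT\le q^{-3}s^{-2}$. For all $\eta,\beta$, there is an admissible instance on which every balanced sequence gives*
$$\mathbb E\,\mathcal G_T\ge c\epsilon,\qquad\epsilon=\min\{s,(s/(qT))^{1/3}\}.$$

*Proof.* The hypotheses imply $qs\le\epsilon\le s$ and $q\epsilon^3T\le s$. If $\eta T<10$, use Lemma 1(i). Otherwise, use Lemma 4 when $\delta\ge200q$. When $\delta<200q$, use Lemma 6 if $\eta\ge q\epsilon$ and Lemma 7 if $\eta<q\epsilon$. □

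## E Proofs of the Main Theorems

*Proof of Theorem 1.* If $\eta N\ge K^{-1/2}$, Theorem 3(a) gives error at least $cK^{-1/2}$. Otherwise $1+\eta NK\le2\sqrt K$, and Lemma 1(i) gives the same bound.

Next take $R=\lfloor(r-3)/2\rfloor\ge r/6$ and singleton sets $J_j$. Then $q=1/N$, $s=\sqrt{R/N}$ and $qT=K\le N^4/R=q^{-3}s^{-2}$. Proposition 2 gives error at least $c\min\{s,(s/K)^{1/3}\}$ for every shuffled sequence.

If this minimum equals $s$, then $K\le s^{-2}$, so $(s/K)^{1/3}\le K^{-1/2}$. One of the two instances therefore has error at least $c\max\{K^{-1/2},(s/K)^{1/3}\}$. The choice between them does not depend on the sequence. □

*Proof of Theorem 2.* Set
$$R=\min\{T,\lfloor(r-3)/2\rfloor\},\qquad q=\frac1N\max\{1,\lfloor N/\sqrt{RT}\rfloor\}.$$
Then $R\ge\min\{T,r\}/6$ and $Rq\le1$. Take the $RqN$ indices with the smallest expected numbers of visits, and divide them into $R$ sets of size $qN$. The sampler is balanced for these sets.

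Suppose $RT\ge N^2$. Then $q=1/N$, $T\ge r$ and $s^{-2}\le qT\le q^{-3}s^{-2}$. Proposition 2 gives error at least $c(RN)^{1/6}T^{-1/3}$, with $R\ge r/6$.

Suppose $RT<N^2$. Then $1/(2\sqrt{RT})\le q\le1/\sqrt{RT}$, so $1/2\le qT\le s^{-2}$. Proposition 2 gives error at least $cs\ge c(R/T)^{1/4}\ge c\min\{1,(r/T)^{1/4}\}$. □

*Proof of Theorem 3(b).* If $\eta T<10$, use Lemma 1(i). Otherwise take
$$R=\lfloor(r-3)/2\rfloor,\qquad q=\frac1N\big\lfloor N\min\{\delta/200,1/R\}\big\rfloor .$$
The argument of the floor is at least one. Hence $qT\ge1$, $\delta\ge200q$ and $s^2\ge\frac12\min\{R\delta/200,1\}$. Lemma 4 completes the proof. □

## F The IID Upper Bound

We follow the tracking argument of Cutkosky & Mehta (2020), closed by a self-bound as in Shulgin et al. (2026) and Anonymous (2026).

*Proof of Proposition 1.* Take $L=H=1$, and write $G_t=\nabla f(W_{t-1})$ and $S_t=\delta M_t$. We use two standard consequences of smoothness (Anonymous, 2026, Lemmas 3 and 6):
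$$\|\nabla f_i\|_*^2\le2(f_i-f_i^*),\qquad f(W_t)\le f(W_{t-1})-\eta\|G_t\|_*+2\eta\|S_t-G_t\|_*+\eta^2/2.$$
Let $u_t=\mathbb Ef(W_t)-N^{-1}\sum_if_i^*\ge0$ and $U=\max_{0\le t\le T}u_t$. The first inequality gives $\|G_1\|_*\le\sqrt2$. It also shows that the martingale differences $\Xi_t=\nabla f_{i_t}(W_{t-1})-G_t$ satisfy $\mathbb E\|\Xi_t\|_F^2\le2U$. From
$$S_t-G_t=-\beta^tG_1+\sum_{j=2}^t\beta^{t-j+1}(G_{j-1}-G_j)+\delta\sum_{j=1}^t\beta^{t-j}\Xi_j$$
and $\|\cdot\|_*\le\sqrt r\,\|\cdot\|_F$, we obtain
$$\mathbb E\|S_t-G_t\|_*\le\sqrt2\,\beta^t+\eta/\delta+\sqrt{2r\delta U}.$$

The parameters satisfy $\eta/\delta\le1$, $T\eta^2=\delta$ and $\eta T\sqrt{r\delta}=1$. Summing the descent inequality therefore gives, for every $t\le T$,
$$u_t+\eta\sum_{j\le t}\mathbb E\|G_j\|_*\le7+3\sqrt U.$$
Thus $U\le7+3\sqrt U$, so $\sqrt U\le5$. Finally, $\mathbb E\,\mathcal G_T\le22/(\eta T)=22(r/T)^{1/4}$. □

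## G Limitations

**Algorithm and output.** The lower bounds concern Eq. (1) with constant parameters and the average over all pre-update iterates. They do not cover schedules, variance reduction, or other output rules such as returning an epoch boundary. The steering losses have very small gradients, so the constructions that use them need exact arithmetic and no normalization floor.

**Ranges.** We make no tightness claim beyond $N^4/r$ epochs. The $K^{-1/2}$ lower bound is proved only for matrices with at least $27N$ entries. For $N/r\le K\le N^4/r$ we show that RR is optimal, but we do not prove that IID is strictly worse on this class. All rates are worst-case rates, and they are compatible with RR outperforming IID on a particular training task.
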